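\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Bits}{\mathsf{B}_\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Compression in Distributed Optimization:\\
Can Any Scheme Save More, and How Many Bits Are Needed?}
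\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressing messages can lower the total communication cost of distributed optimization. He, Huang and Yuan showed that independent unbiased compressors save a factor of up to $\Theta(\sqrt{\min\{n,\kappa\}})$ for $n$ workers and condition number $\kappa$. Their lower bound concerns linear-spanning algorithms that must use one particular sparsifier. It leaves room for larger savings from better encodings, and the known lower bounds for arbitrary encodings do not capture the effect of $\kappa$.

This paper shows that no larger saving is possible in high dimension. We consider all randomized interactive protocols, with unlimited local computation and free broadcast. For $L$-smooth, $\mu$-strongly convex functions on $\RR^d$, squared initial distance $\Delta$, and accuracy $\epsilon\le c\mu\Delta$, the optimal total number of bits is
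$\Theta\big(nd\ln(L\Delta/\epsilon)+d\sqrt{n\kappa}\ln(\mu\Delta/\epsilon)\big)$.
For generally-convex functions it is
$\Theta\big(nd\ln(L\Delta/\epsilon)+d\sqrt{nL\Delta/\epsilon}\big)$.
Both results hold once $d$ exceeds a fixed power of $nL\Delta/\epsilon$, and the hard instances are quadratic. The lower bound is new already for two workers. Its proof follows the posterior means of the local Hessians along the transcript and uses a conservation law for the uncertainty that remains.
\end{abstract}

\section{Introduction}
In distributed optimization, $n$ workers hold private functions on $\RR^d$ and a server seeks a minimizer of their average. When $d$ is large, the traffic from the workers is often the main expense, so messages are quantized or sparsified before they are sent \cite{QSGD,DIANA,ADIANA}. Shorter messages usually mean more rounds. What matters is therefore the number of bits over the whole run.

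He, Huang and Yuan \cite{HHY} analyzed this trade-off for unbiased compressors with relative variance $\omega$. For independent compressors and strongly-convex functions they proved that
\[
\Omega\Big(\Big(\omega+\Big(1+\frac{\omega}{\sqrt n}\Big)\sqrt\kappa\Big)\ln\frac{\mu\Delta}{\epsilon}\Big)
\]
rounds are needed, and that ADIANA \cite{ADIANA} nearly attains this bound. A message costs about $d/(1+\omega)$ bits, so the best saving over uncompressed acceleration in their model is $\Theta(\sqrt{\min\{n,\kappa\}})$.

That lower bound has two restrictions. The algorithm must stay in the linear span of the vectors it has seen. In addition, the adversary chooses the compressor, and picks one that usually drops the single coordinate on which progress depends. A system designer faces neither restriction. The designer may use biased, correlated or adaptive compressors, send curvature information, or use codes that bear no resemblance to gradients. This raises a first question:
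\begin{center}
\textit{Q1. Can some other communication scheme save more than independent unbiased compression?}
\end{center}

A negative answer needs a lower bound on bits that holds for every protocol. Such bounds go back to Tsitsiklis and Luo \cite{TL}. Korhonen and Alistarh \cite{KA} obtained $\Omega(nd\ln(L\Delta/(n\epsilon)))$ for point-to-point messages. This is roughly the cost of sending one accurate vector per worker, and it does not show that an ill-conditioned problem requires many vectors. They list the dependence on $\kappa$, and the complexity with free broadcast, as open problems. Behind Q1 thus lies a second question:
\begin{center}
\textit{Q2. How many bits does smooth convex optimization require\\ when the protocol is unrestricted?}
\end{center}

We answer both questions in high dimension. The answer to Q2 is given in Table~\ref{tab:main}, up to absolute constants. The answer to Q1 is no.

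\subsection{Contributions}
\begin{itemize}
\item Our main result, Theorem~\ref{thm:lower}, is a lower bound for arbitrary randomized protocols. It contains the term $d\sqrt{n\kappa}\ln(\mu\Delta/\epsilon)$ for strongly-convex functions and $d\sqrt{nL\Delta/\epsilon}$ for generally-convex functions. This removes both restrictions from the bound on total communication in \cite{HHY}. To our knowledge, no bound of the form $d\cdot\kappa^{\Omega(1)}$ was known for unrestricted protocols in this regime, even for $n=2$.

\item We give a proof technique that does not refer to coordinates, spans or oracle calls. It builds from the transcript a potential that controls the optimization error, and shows that the potential can only decrease slowly in the number of bits.

\item We show that the bound is tight up to constants (Theorem~\ref{thm:upper}). Up to logarithmic factors this upper bound is known \cite{ADIANA,HHY,TR}, and our method is assembled from known ideas. We include it to match the logarithms and to account for every bit.
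\end{itemize}

\begin{table}[t]
\centering\small
\caption{\small Total communication of all workers. Here $\ell_L=\ln(L\Delta/\epsilon)$ and $\ell_\mu=\ln(\mu\Delta/\epsilon)$, with $\epsilon\le c\mu\Delta$ in the last column. For \cite{HHY} we charge $d/(1+\omega)$ bits per message and take the best $\omega$. The bounds of \cite{TL,KA} are translated to our normalization.}
\label{tab:main}
\begin{tabular}{llcc}
\toprule
Result & Applies to & Generally-convex & Strongly-convex\\
\midrule
Lower \cite{TL} & deterministic, $n=2$ & $d\ell_L$ & $d\ell_L$\\
Lower \cite{KA} & point-to-point & $nd\ln\frac{L\Delta}{n\epsilon}$ & $nd\ln\frac{L\Delta}{n\epsilon}$\\
Lower \cite{HHY} & linear span, fixed sparsifier & $nd\ell_L+d\sqrt{nL\Delta/\epsilon}$ & $nd\ell_\mu+d\sqrt{n\kappa}\,\ell_\mu$\\
\textbf{Lower (Thm.~\ref{thm:lower})} & \textbf{all protocols} & $nd\ell_L+d\sqrt{nL\Delta/\epsilon}$ & $nd\ell_L+d\sqrt{n\kappa}\,\ell_\mu$\\
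\midrule
Upper \cite{HHY} & ADIANA & $nd\sqrt[3]{L\Delta/\epsilon}+d\sqrt{nL\Delta/\epsilon}$ & $nd\ell_L+d\sqrt{n\kappa}\,\ell_L$\\
Upper (Thm.~\ref{thm:upper}) & Algorithm~\ref{alg} & $nd\ell_L+d\sqrt{nL\Delta/\epsilon}$ & $nd\ell_L+d\sqrt{n\kappa}\,\ell_\mu$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\noindent\textbf{Lower bounds for restricted algorithms.}
The works \cite{HHY,HHC} treat linear-spanning methods with compression. Arjevani and Shamir \cite{AS} bound the number of rounds under a span-type condition, and also treat unrestricted protocols with a single round. Woodworth and Srebro \cite{WS} prove the $n+\sqrt{n\kappa}$ scaling for gradient and proximal queries to a finite sum. Random matrices give lower bounds on matrix-vector queries in \cite{SER,BHSW}, and \cite{BKM} treats oracles that return one bit about a gradient. Query bounds do not transfer to our model, where each bit may depend on the entire local function.

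\noindent\textbf{Lower bounds on bits.}
Besides \cite{TL,KA}, there are $\Omega(nd)$ bounds for distributed mean estimation \cite{BGMNW}. Bounds of order $d^2$ are known for exact linear systems and for regression with multiplicative error \cite{VWW,GLP}. These do not describe the cost at a given condition number and additive accuracy. The protocols of \cite{GLP} solve least squares with only logarithmic dependence on $\kappa$, at an additive cost of order $d^2$. A $\sqrt\kappa$ lower bound for quadratics therefore needs $d$ to grow with $\kappa$.

\noindent\textbf{Protocols as martingales.}
Girish, Sinha, Tal and Wu \cite{GSTW} study a protocol through the posterior means of the inputs. They let the players reveal extra information to keep the posterior covariances small. Related decompositions appear in \cite{Eldan,Wang}. Our Lemma~\ref{lem:clean} is a version of this cleanup. Our recursion \eqref{eq:process} is modeled on the classical non-backtracking (cavity) recursion for sums of free random matrices. The new part is to run this recursion along a transcript and to turn its conservation law into a lower bound on bits.

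\noindent\textbf{Acceleration with compression.}
ADIANA \cite{ADIANA} and CANITA \cite{CANITA} accelerate the gradient shifts of DIANA \cite{DIANA}. Tyurin and Richt\'arik \cite{TR} treat both convex cases together and replace the $\epsilon^{-1/3}$ term of CANITA by a logarithm. Algorithm~\ref{alg} combines such shifts with the anchor point of Katyusha \cite{Katyusha}, an accelerated stochastic inner loop \cite{Lan}, and a geometric warm-up as in \cite{Varag,TR}.

\section{Problem setup}
Worker $i$ holds a function $f_i$, and the server wants to solve
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
We take the initial point to be $0$ and write $f^\star$ for the optimal value. The letters $c,C,c_0,c_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. The symbols $\cO,\Omega,\Theta$ hide only absolute constants.

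\subsection{Function class}
For $L>0$, $0\le\mu\le L$ and $\Delta>0$, let $\cF_{L,\mu}^\Delta$ be the set of tuples $\{f_i\}_{i=1}^n$ that satisfy the next two assumptions. We write $\kappa=L/\mu$.

\begin{assumption}[\sc Convexity and smoothness]\label{as:smooth}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The average $f$ has a minimizer $x^\star$ with $\|x^\star\|^2\le\Delta$.
\end{assumption}

\begin{assumption}[\sc Initial gradients]\label{as:grad}
It holds that $\frac1n\sum_{i=1}^n\|\nabla f_i(0)\|^2\le nL^2\Delta$.
\end{assumption}

Assumption~\ref{as:smooth} is the one in \cite{HHY}. Assumption~\ref{as:grad} fixes the scale of the first messages in the upper bound. It shrinks the class, so our lower bound also holds without it.

\subsection{Compressor class}
Compressors appear only in the upper bound.

\begin{assumption}[\sc Independent unbiased compressors]\label{as:comp}
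Each call to a compressor $C_i$ uses fresh independent randomness. For all $v\in\RR^d$ we have $\EE[C_i(v)]=v$ and $\EE\|C_i(v)-v\|^2\le\omega\|v\|^2+\xi^2$.
\end{assumption}

The case $\xi=0$ is the class studied in \cite{HHY}. A small $\xi>0$ allows arbitrarily short real vectors to be encoded with a bounded number of bits.

\subsection{Algorithm class}
\begin{definition}[\sc Protocol]\label{def:protocol}
A deterministic protocol is a finite binary tree. Each internal node names a worker $i$ and a measurable map from $f_i$ to $\{0,1\}$, whose value selects a child. Each leaf carries an output $\hat x\in\RR^d$. The cost is the depth of the tree. A randomized protocol is a distribution over deterministic protocols, and its cost is the largest of their costs.
\end{definition}

This is the blackboard model with shared randomness. Every worker sees all earlier bits, so it can compute anything that the server could broadcast. The model covers any compressor with finite messages, error feedback, local steps, partial participation and higher-order methods. A lower bound in this model also holds for point-to-point networks.

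\subsection{Total communication cost}
Let $\Bits$ be the least cost of a randomized protocol with $\EE[f(\hat x)]-f^\star\le\epsilon$ on every instance of $\cF_{L,\mu}^\Delta$. It counts the bits of all workers, so the per-worker cost of \cite{HHY} corresponds to $\Bits/n$. To cover both convex cases at once, put
\begin{equation}\label{eq:K}
K_\epsilon=\sqrt{\frac{L}{\mu+\epsilon/\Delta}}\ \ln\Big(2+\frac{\mu\Delta}{\epsilon}\Big).
\end{equation}
This is the order of the iteration count of Nesterov's accelerated method \cite{Nesterov}. It is $\Theta(\sqrt\kappa\ln(\mu\Delta/\epsilon))$ if $\epsilon\le\mu\Delta/2$, and $\Theta(\sqrt{L\Delta/\epsilon})$ otherwise.

\section{No protocol avoids the condition number}

\subsection{An intuition on why encoding cannot help}
This subsection is informal. A chain function along known coordinates is easy for an unrestricted protocol, because it has a short description. We instead give worker $i$ a uniformly random orthogonal projection $P_i$ of rank $d/n$. The task is to solve $(\sum_iP_i+\lambda I)u=b$ for a public vector $b$, with $\lambda$ of order $\theta^2$ and $\theta$ of order $\sqrt{n/\kappa}$.

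Let $D_i$ be the posterior mean of $P_i$ given the transcript, minus its prior mean. Concentration of measure shows that $kd$ bits produce only $\sum_i\|D_i\|_F^2=\cO(k)$. This alone proves little, since a short message can certify a solution. We must also use the fact that workers speak one at a time and do not know each other's inputs. After a cleanup, what one worker reveals is almost orthogonal to what has been revealed before.

We attach to worker $i$ a public vector $z_i$, and let $\phi_i$ be the scaled posterior variance of $P_iz_i$. Orthogonality yields a conservation law. When worker $i$ lowers $\phi_i$ by some amount, a fraction $(1-\theta)^2$ of that amount reappears, split equally among the other workers. To lower $\Phi=\sum_i\phi_i$ by a factor $1-C\theta$, half of the workers must each reveal a new direction close to the range of their projection. This adds $\Omega(n)$ to $\sum_i\|D_i\|_F^2$, and so costs $\Omega(nd)$ bits. A dual certificate then shows that the relative optimization error is at least of order $\Phi$. Each constant factor in accuracy thus costs $nd/\theta\asymp d\sqrt{n\kappa}$ bits.

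\subsection{Communication lower bounds for arbitrary protocols}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For all $n\ge2$, $0\le\mu\le L$, $\Delta>0$, $0<\epsilon\le cL\Delta$ and $d\ge(nL\Delta/\epsilon)^C$,
\[
\Bits\ \ge\ c\,d\Big(n\ln\frac{L\Delta}{\epsilon}+\sqrt n\,K_\epsilon\Big).
\]
This holds even if every $f_i$ is promised to be quadratic. In particular:
\begin{itemize}
\item \textbf{Strongly-convex:} if also $\epsilon\le\mu\Delta/2$, every protocol needs
$\Omega\big(nd\ln\frac{L\Delta}{\epsilon}+d\sqrt{n\kappa}\ln\frac{\mu\Delta}{\epsilon}\big)$ bits.
\item \textbf{Generally-convex:} if $\mu=0$, every protocol needs
$\Omega\big(nd\ln\frac{L\Delta}{\epsilon}+d\sqrt{nL\Delta/\epsilon}\big)$ bits.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Comparison with earlier bounds.}
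Suppose that each worker sends $\cO(d/(1+\omega))$ bits per round. Theorem~\ref{thm:lower} then forces
\[
\Omega\Big((1+\omega)\ln\frac{L\Delta}{\epsilon}+\frac{1+\omega}{\sqrt n}K_\epsilon\Big)
\]
rounds. This includes every $\omega$-dependent term of \cite[Theorem~2]{HHY}, and the whole of that bound when $\omega\ge\sqrt n$. It now holds for every encoding of that length and for every algorithm. For $n=2$ the theorem gives $\Omega(d\sqrt\kappa\ln(\mu\Delta/\epsilon))$ bits, which at high accuracy exceeds the bounds of \cite{TL,KA} by a factor $\sqrt\kappa$.

\begin{remark}
The theorem is a high-dimensional statement. We have not optimized the exponent $C$, and we make no claim for fixed $d$ as $\epsilon\to0$.
\end{remark}

\section{Independent unbiased compression attains the bound}
Algorithm~\ref{alg} works in epochs. An epoch takes $m$ accelerated steps around an anchor $w$, moves the anchor, and then spends $3m$ rounds updating the shifts $h_i$. We write $\varphi_i=f_i-\frac\mu2\|\cdot\|^2$.

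\begin{algorithm}[t]
\caption{Accelerated epochs with compressed gradient differences}\label{alg}
Set $m=\lceil1+\omega\rceil$, $N=\min\{n,m^2\}$, $A=1/L$ and $w=z=h_1=\dots=h_n=0$\;
\While{$A<20\Delta/\epsilon$}{
$\beta_0=1+\mu A$,\quad $a=\min\{A,\frac14\sqrt{NA\beta_0/L}\}$,\quad $z_0=v_0=z$\;
\For{$t=1,\dots,m$}{
$a_t=a(2t-1)/m^2$,\quad $r_t=(2t-1)/t^2$,\quad $\beta_t=\beta_{t-1}+\mu a_t$\;
$x_t=\big(Aw+2a((1-r_t)v_{t-1}+r_tz_{t-1})\big)/(A+2a)$\;
Each worker $i$ sends $u_i=C_i(\nabla\varphi_i(x_t)-h_i)$, and the server sets $g_t=\frac1n\sum_i(h_i+u_i)$\;
$z_t=(\beta_{t-1}z_{t-1}-a_tg_t)/\beta_t$,\quad $v_t=(1-r_t)v_{t-1}+r_tz_t$\;
}
$w\leftarrow(Aw+av_m)/(A+a)$,\quad $z\leftarrow z_m$,\quad $A\leftarrow A+a$\;
Repeat $3m$ times: each worker $i$ sends $u_i=C_i(\nabla\varphi_i(w)-h_i)$, and $h_i\leftarrow h_i+u_i/(1+\omega)$\;
}
\textbf{Output:} $\hat x=w$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
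Let $\{f_i\}_{i=1}^n\in\cF_{L,\mu}^\Delta$ and $0<\epsilon\le L\Delta/2$.
\begin{itemize}
\item \textbf{Rounds:} under Assumption~\ref{as:comp} with $\xi=0$, Algorithm~\ref{alg} achieves $\EE[f(\hat x)]-f^\star\le\epsilon$ in
\[
\cO\Big((1+\omega)\ln\frac{L\Delta}{\epsilon}+\Big(1+\frac\omega{\sqrt n}\Big)K_\epsilon\Big)\quad\text{rounds.}
\]
\item \textbf{Bits:} if $d\ge n\ln(nL\Delta/\epsilon)$, then with the compressor of Appendix~\ref{app:bits} it achieves the same accuracy and always sends $\cO\big(d(n\ln(L\Delta/\epsilon)+\sqrt nK_\epsilon)\big)$ bits in total.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Together the two theorems answer Q2.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:lower}, $\Bits=\Theta\big(d(n\ln(L\Delta/\epsilon)+\sqrt nK_\epsilon)\big)$.
\end{corollary}

\noindent\textbf{The largest possible saving.}
Uncompressed acceleration sends $\Theta(ndK_\epsilon)$ numbers. Charge a constant number of bits for each, as in \cite{HHY}. By Corollary~\ref{cor}, the best saving over all protocols is
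\[
\Theta\Big(\min\Big\{\sqrt n,\ \frac{K_\epsilon}{\ln(L\Delta/\epsilon)}\Big\}\Big).
\]
For $\epsilon\le\mu\Delta/\kappa$ this equals $\Theta(\sqrt{\min\{n,\kappa\}})$. The factor found in \cite{HHY} is thus a property of the problem itself, which answers Q1.

\section{Conclusion}
We have determined the bit complexity of distributed smooth convex optimization in high dimension, up to absolute constants. Accelerated methods with independent unbiased compression are optimal among all protocols. It remains open how small the dimension can be taken, and what the complexity is when the server's messages are also charged.

{\small
\begin{thebibliography}{99}
\bibitem{QSGD} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{Katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
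\bibitem{AGZ} G.~Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{BKM} A.~Basu, P.~Kerger, and M.~Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.
\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~Nguyen, and D.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields}, 2020.
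\bibitem{GLP} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024.
\bibitem{GSTW} U.~Girish, M.~Sinha, A.~Tal, and K.~Wu. Fourier growth of communication protocols for XOR functions. \emph{FOCS}, 2023.
\bibitem{HHC} Y.~He, X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
\bibitem{HHY} Y.~He, X.~Huang, and K.~Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297, 2023.
\bibitem{KA} J.~H. Korhonen and D.~Alistarh. Towards tight communication lower bounds for distributed optimisation. \emph{NeurIPS}, 2021.
\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 2012.
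\bibitem{Varag} G.~Lan, Z.~Li, and Y.~Zhou. A unified variance-reduced accelerated gradient method for convex optimization. \emph{NeurIPS}, 2019.
\bibitem{ADIANA} Z.~Li, D.~Kovalev, X.~Qian, and P.~Richt\'arik. Acceleration for compressed gradient descent in distributed and federated optimization. \emph{ICML}, 2020.
\bibitem{CANITA} Z.~Li and P.~Richt\'arik. CANITA: Faster rates for distributed convex optimization with communication compression. \emph{NeurIPS}, 2021.
\bibitem{Meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{DIANA} K.~Mishchenko, E.~Gorbunov, M.~Tak\'a\v{c}, and P.~Richt\'arik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
\bibitem{Nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
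\bibitem{TL} J.~Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 1987.
\bibitem{TR} A.~Tyurin and P.~Richt\'arik. 2Direction: Theoretically faster distributed training with bidirectional communication compression. arXiv:2305.12379, 2023.
\bibitem{VWW} S.~Vempala, R.~Wang, and D.~Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.
\bibitem{Wang} C.~Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use two random instances. Example~1 gives the term $d\sqrt nK_\epsilon$ and is the main part of the proof. Example~2 gives the term $nd\ln(L\Delta/\epsilon)$. By fixing the random seed, it suffices to bound the average error of deterministic protocols.

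In both examples the inputs of the workers are independent. The inputs that lead to a given node of a protocol form a product set. Hence the inputs remain independent given the transcript, and a bit sent by worker $i$ changes the conditional law of input $i$ only. We call this the \emph{rectangle property}. Nodes of probability zero are ignored.

\subsection{Random projections and four lemmas}
Let $p=1/n$ and let $d\ge4$ be a multiple of $n$. Let $P_1,\dots,P_n$ be independent, uniformly random orthogonal projections of rank $pd$ in $\RR^d$, so that $\EE P_i=pI$. Worker $i$ holds $P_i$. For $0<\theta\le1/800$ put
\[
q=1-\theta,\qquad s=\frac q{1-p},\qquad \rho=1+sp,\qquad \lambda=\frac{\theta^2}{s},\qquad \gamma=s^2p(1-p)=\frac{q^2}{n-1}.
\]
Then $0.99\le s\le2$, $sp\le1$, $\rho=s+\theta\le2$ and $\frac1{2n}\le\gamma\le1$. Fix a unit vector $b$ and define
\[
F(u)=\frac12u^\top\Big(\sum_{i=1}^nP_i+\lambda I\Big)u-\rho\langle b,u\rangle,\qquad G=\Big(\sum_{i=1}^nP_i+\lambda I\Big)^{-1}.
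\]
The minimizer of $F$ is $u^\star=\rho Gb$, and the minimum is $F^\star=-\frac12\rho^2\,b^\top Gb$.

The first lemma is concentration of measure on products of $SO(d)$ \cite[Theorem 5.17]{Meckes}, in moment generating form. It is transferred to projections by the $2$-Lipschitz map $U\mapsto UP_0U^\top$, where $P_0$ is a fixed projection of rank $pd$.

\begin{lemma}[\cite{Meckes}]\label{lem:conc}
There is an absolute constant $c_0$ such that the following holds. If a real function $X$ of $(P_1,\dots,P_n)$ is $\ell$-Lipschitz for the metric $(\sum_i\|P_i-P_i'\|_F^2)^{1/2}$, then $\EE e^{t(X-\EE X)}\le e^{c_0t^2\ell^2/d}$ for all $t\in\RR$. In particular, $\Var X\le2c_0\ell^2/d$.
\end{lemma}

The second lemma locates $F^\star$. It is a standard free-probability computation (cf.\ \cite{AGZ}), which we include to have an explicit error term.

\begin{lemma}\label{lem:value}
Let $g_0=s/(\rho\theta)$. Then $|\EE[b^\top Gb]-g_0|\le Cn^2\lambda^{-5}/d$ and $\Var(b^\top Gb)\le Cn\lambda^{-4}/d$.
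\end{lemma}
\begin{proof}
Write $P=P_1$, $g=\tr(G)/d$ and $h=\tr(PG)/d$. By the resolvent identity, $g$, $h$ and $b^\top Gb$ are $2\sqrt n\lambda^{-2}$-Lipschitz, so their variances are at most $Cn\lambda^{-4}/d$. Rotation invariance gives $\EE[b^\top Gb]=\EE g$. The identity $(\sum_iP_i+\lambda I)G=I$ and symmetry among the workers give $\EE h=p(1-\lambda\EE g)$.

For an antisymmetric matrix $Z$, replacing $P$ by $e^{tZ}Pe^{-tZ}$ preserves the joint law. Differentiating $\EE\tr(ZPG)$ at $t=0$ gives
\[
\EE\tr\big(Z(I-PG)(ZP-PZ)G\big)=0.
\]
Sum this over $Z=e_je_l^\top-e_le_j^\top$ with $j<l$, and use $\sum_ZZXZ=X^\top-\tr(X)I$. The terms with a transpose are single traces, of total size at most $4d\lambda^{-2}$. The other terms add up to $d^2[(p-h)g-(1-h)h]$. Hence $|\EE[(p-h)g-(1-h)h]|\le4\lambda^{-2}/d$. Replacing $g$ and $h$ by their means and dividing by $p$, we get
\[
|\chi(\EE g)|\le Cn^2\lambda^{-4}/d,\qquad \chi(y):=\lambda y^2-(1-\lambda y)(1-p+p\lambda y).
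\]
Now $\lambda g_0=\theta/\rho$, $1-\lambda g_0=s/\rho$ and $1-p+p\lambda g_0=1/\rho$, so $\chi(g_0)=0$. Also $\chi(y)=(\lambda+p\lambda^2)y^2+(1-2p)\lambda y-(1-p)$ and $g_0\ge1$. Thus $|\chi(y)|\ge\lambda|y-g_0|$ for $y\ge0$, which finishes the proof.
\end{proof}

The third lemma turns a protocol into a family of matrix martingales that barely move in any fixed direction. The idea of adding cleanup messages follows \cite{GSTW}. For a process $X$ we write $\delta X(t)=X(t+1)-X(t)$. Let $c_1=8c_0$.

\begin{lemma}\label{lem:clean}
Consider a deterministic protocol of cost at most $kd$, and let $\tau\in(0,1)$ satisfy $\tau^2d\ge c_1$. There is a filtration $\cH_0\subseteq\dots\subseteq\cH_T$, with $T=\lfloor kd\rfloor$ and $\cH_0$ trivial, such that the output is $\cH_T$-measurable and the martingales
\[
\bar P_i(t)=\EE[P_i\mid\cH_t],\qquad D_i(t)=\bar P_i(t)-pI
\]
have the following properties.
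\begin{enumerate}
\item[(a)] For each $t$, at most one of $\delta D_1(t),\dots,\delta D_n(t)$ is nonzero.
\item[(b)] $\EE\sum_i\|D_i(T)\|_F^2\le c_1k$.
\item[(c)] For stopping times $\sigma\le\sigma'\le T$, and any $\cH_\sigma$-measurable matrix $U$ and vector $v$,
\[
\EE\big[\|U(D_i(\sigma')-D_i(\sigma))v\|^2\mid\cH_\sigma\big]\le\tau\|U\|_F^2\|v\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first relate posterior means to bits. Let $E$ be an event of probability $\pi>0$, and let $X=\sum_i\langle M_i,P_i-pI\rangle$ with $\sum_i\|M_i\|_F^2=1$. By Jensen's inequality and Lemma~\ref{lem:conc}, $t\,\EE[X\mid E]\le c_0t^2/d+\ln(1/\pi)$ for all $t>0$. Optimizing over $t$ and the $M_i$ gives
\[
\sum_i\|\EE[P_i\mid E]-pI\|_F^2\le\frac{4c_0}{d}\ln\frac1\pi.
\]
The transcripts of a protocol form a prefix-free set, so their entropy is at most their expected length. Therefore the transcript $\Pi$ of any finite protocol satisfies
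\begin{equation}\label{eq:entropy}
\EE\sum_i\|\EE[P_i\mid\Pi]-pI\|_F^2\le\frac{4c_0}{d}\,\EE|\Pi|.
\end{equation}

Call worker $i$ \emph{clean} at a node if, conditionally on that node, $\Var(u^\top P_iv)\le\tau$ for all unit vectors $u,v$. All workers are clean at the root, by Lemma~\ref{lem:conc}. We extend the protocol as follows. After each original bit, its sender $i$ repeats the following step until it is clean. It takes unit vectors $u,v$, determined by the current node, that violate the condition. It then announces whether $Y>0$, where $Y$ is $u^\top P_iv$ minus its current conditional mean. The original protocol ignores these extra bits. The other workers stay clean by the rectangle property.

Both $P_i$ and its conditional mean lie between $0$ and $I$, so $|Y|\le1$. Conditionally on the current node, an extra bit therefore moves the posterior mean of $P_i$ by an expected squared Frobenius norm of at least
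\[
\EE\big[(\EE[Y\mid\text{bit}])^2\big]\ge(\EE|Y|)^2\ge(\EE Y^2)^2>\tau^2.
\]
Truncate the extended protocol after $m$ bits. Let $N_m$ be the number of extra bits among them, and let $Q_m$ be the left side of \eqref{eq:entropy} for this truncation. Martingale increments are orthogonal, so $\tau^2\EE N_m\le Q_m$. By \eqref{eq:entropy},
\[
Q_m\le4c_0k+\frac{4c_0}{\tau^2d}Q_m\le4c_0k+\frac12Q_m.
\]
Hence $Q_m\le c_1k$ and $\EE N_m\le c_1k/\tau^2$ for all $m$. In particular, the extended protocol ends almost surely.

Let $\cH_t$ be generated by all bits up to the end of the cleanup after the $t$-th original bit. The filtration stays constant once the protocol has ended. Property (a) is the rectangle property. Property (b) follows by letting $m\to\infty$. All workers are clean at time $\sigma$, so
$\EE[\|U(P_i-\bar P_i(\sigma))v\|^2\mid\cH_\sigma]\le\tau\|U\|_F^2\|v\|^2$,
by summing over the rows of $U$. Conditional Jensen gives (c).
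\end{proof}

The fourth lemma extends (c) to test directions that change with time. Its bound does not depend on $T$.

\begin{lemma}\label{lem:integral}
In the setting of Lemma~\ref{lem:clean}, let $U(t)$ and $v(t)$ be bounded matrix and vector martingales, and let $\zeta\le T$ be a stopping time. Suppose that $S\ge1$ satisfies $c_1k\le S^2$, that $\|U(t)\|_F,\|v(t)\|\le S$ for $t<\zeta$, and that $\EE[\|U(\zeta)\|_F^2+\|v(\zeta)\|^2]\le2S^2$. Then for each $j$,
\[
\EE\max_{t\le\zeta}\Big\|\sum_{r<t}U(r)\,\delta D_j(r)\,v(r)\Big\|^2\le56S^6\sqrt\tau.
\]
\end{lemma}
\begin{proof}
Let $\eta=\tau^{1/4}$ and $\sigma_0=0$. Let $\sigma_{m+1}$ be the first $t>\sigma_m$ with
\[
\|U(t)-U(\sigma_m)\|_F^2+\|v(t)-v(\sigma_m)\|^2>\eta^2,
\]
capped at $\zeta$. By orthogonality of increments, the expected number of $m$ with $\sigma_m<\zeta$ is at most $1+2S^2/\eta^2$.

In the sum up to $\zeta$, replace $U(r),v(r)$ by $U(\sigma_m),v(\sigma_m)$ whenever $\sigma_m\le r<\sigma_{m+1}$. This changes the $r$-th term by a martingale difference of norm at most $2S\eta\|\delta D_j(r)\|_F$. By (b), the total change has second moment at most $4S^4\eta^2$. The new sum is
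\[
\sum_mU(\sigma_m)\big(D_j(\sigma_{m+1})-D_j(\sigma_m)\big)v(\sigma_m).
\]
Its terms are orthogonal, so by (c) it has second moment at most $\tau S^4(1+2S^2/\eta^2)$. The original sum thus has second moment at most $8S^4\eta^2+2\tau S^4(1+2S^2/\eta^2)\le14S^6\sqrt\tau$. Doob's $L^2$ inequality completes the proof.
\end{proof}

\subsection{The error after $kd$ bits}
\begin{proposition}\label{prop:main}
There is an absolute constant $c_2$ such that the following holds. Let $k\ge1$, and let $d\ge(nk\theta^{-1}e^{\theta k/n})^{c_2}$ be a multiple of $n$. Then the output $\hat u$ of any deterministic protocol of cost at most $kd$ satisfies
\[
\EE[F(\hat u)-F^\star]\ge\frac1{25\,\theta}\,e^{-c_2\theta k/n}.
\]
\end{proposition}

\begin{proof}
Define
\[
M=\Big\lceil\frac{128c_1k}{n}\Big\rceil,\qquad \psi_l=sq\big(1-200(1-q^2)\big)^l,\qquad R=\frac{1000(1+c_1)nk}{\theta\psi_M}.
\]
Since $1-200(1-q^2)\ge1-400\theta\ge e^{-800\theta}$, we have
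\begin{equation}\label{eq:psi}
2\ge\psi_M\ge0.98\,e^{-1}\exp(-102400\,c_1\theta k/n).
\end{equation}
The number $R$ is at least each of $100n$, $500/\theta$, $2c_1k$, $M+2$ and $n/\psi_M$.

We apply Lemma~\ref{lem:clean} with $\tau=R^{-A}$, where $A$ is a large absolute constant. We write $X\approx Y$ if $\|X-Y\|\le R^C\tau^{1/4}$, and $X\lessapprox Y$ if $X\le Y+R^C\tau^{1/4}$, where $C$ is absolute and does not depend on $A$. Such relations survive summing over the workers and multiplying by quantities of norm $R^{\cO(1)}$. The proof performs a fixed number of these operations. We can therefore fix $A$ so that every error below is at most $R^{-3}$. By \eqref{eq:psi}, the requirement $d\ge c_1R^{2A}$ of Lemma~\ref{lem:clean} holds when $c_2$ is large enough.

\medskip\noindent(Step 1: the potential.)
Define bounded vector martingales by $y_i(0)=0$ and
\begin{equation}\label{eq:process}
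z_i(t)=b-\sum_{j\ne i}y_j(t),\qquad \delta y_i(t)=s\,\delta D_i(t)\,z_i(t).
\end{equation}
Omitting the time argument, put
\begin{gather*}
x=b-\sum_jy_j,\qquad w_i=y_i+sp\,z_i,\qquad a_i=\|y_i\|^2,\qquad a=\sum_ia_i,\\
\phi_i=\gamma(1+a-a_i)-a_i,\qquad \Phi=\sum_i\phi_i.
\end{gather*}
From $n\gamma=sq$, $(n-1)\gamma=q^2$ and $(n-1)sp=q$ we get the exact identities
\begin{equation}\label{eq:exact}
\Phi=sq-(1-q^2)a,\qquad \sum_iw_i=\rho b-\theta x.
\end{equation}
In particular $\Phi(0)=\psi_0$.

Let $W(t)$ be the matrix with $d$ columns obtained by stacking $b^\top$, all $y_i(t)^\top$ and all $D_i(t)$. It is a martingale. Let $\zeta$ be the first time that $\|W(t)\|_F>R$, capped at $T$. For $0\le l\le M$, let $t_l$ be the first time that $\Phi(t)\le\psi_l$, capped at $\zeta$. Put $t_{M+1}=\zeta$, so that $0=t_0\le t_1\le\dots\le t_{M+1}$.

For $t<\zeta$ we have $\|b\|+\sum_j\|y_j(t)\|\le\sqrt{n+1}\,R$. One step changes a single $y_j$, by at most $2\|z_j\|$, because $\delta D_j$ has operator norm at most $1$. Hence
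\begin{equation}\label{eq:norms}
\|b\|+\sum_j\|y_j(t)\|\le3\sqrt{n+1}\,R\le R^2/2\qquad\text{for all }t\le\zeta.
\end{equation}
The vectors $x,z_i,w_i$ are combinations of $b,y_1,\dots,y_n$ with coefficients in $[-1,1]$, so they obey the same bound.

\medskip\noindent(Step 2: orthogonality.)
Consider the random variables
\begin{align}
&\max_{t\le\zeta}\Big\|\sum_{r<t}W(r\wedge t_l)\,\delta y_j(r)\Big\|, && 0\le l\le M+1,\quad 1\le j\le n,\label{eq:rv1}\\
&\big|w_i(t_l)^\top\big(D_i(t_{l+1})-D_i(t_l)\big)w_i(t_l)\big|, && 0\le l<M,\quad 1\le i\le n.\label{eq:rv2}
\end{align}
There are at most $R^2$ of them, and each has second moment at most $R^{13}\sqrt\tau$. For \eqref{eq:rv1}, apply Lemma~\ref{lem:integral} with $U(t)=W(t\wedge t_l)$, $v=z_j$ and $S=R^2$. Its hypotheses follow from \eqref{eq:norms} and Lemma~\ref{lem:clean}(b). For \eqref{eq:rv2}, apply Lemma~\ref{lem:clean}(c).

Let $\cG$ be the event that all these variables are at most $R^8\tau^{1/4}$ and that $\max_t\sum_i\|D_i(t)\|_F^2\le R^2/2$. By the inequalities of Markov and Doob, $\PP(\cG^c)\le2/R$. \emph{All approximate relations below are asserted on $\cG$.}

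Taking $l=M+1$ in \eqref{eq:rv1} shows that, for all $i,j$ and $t\le\zeta$,
\[
\sum_{r<t}D_i(r)\,\delta y_j(r)\approx0,\qquad \sum_{r<t}\langle y_i(r),\delta y_j(r)\rangle\approx0,\qquad \langle b,y_j(t)\rangle\approx0.
\]
By Lemma~\ref{lem:clean}(a), $D_i$ and $z_i$ never change in the same step. Neither do $y_i$ and $y_j$ for $i\ne j$. Thus
\[
\delta(sD_iz_i-y_i)=-s\sum_{j\ne i}D_i\,\delta y_j,\qquad
\delta\langle y_i,y_j\rangle=\langle y_i,\delta y_j\rangle+\langle y_j,\delta y_i\rangle\quad(i\ne j).
\]
Summing over time gives $sD_iz_i\approx y_i$, and $\langle y_i,y_j\rangle\approx0$ for $i\ne j$. So at all times $t\le\zeta$,
\begin{equation}\label{eq:orth}
s\bar P_iz_i\approx w_i,\qquad \langle y_i,z_i\rangle\approx0,\qquad \|z_i\|^2\approx1+a-a_i,\qquad \|x\|^2\approx1+a,
\end{equation}
and consequently
\begin{equation}\label{eq:forms}
s^2z_i^\top\bar P_iz_i\approx s^2p(1+a-a_i),\qquad
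s^2z_i^\top\bar P_i^2z_i\approx\|w_i\|^2\approx a_i+s^2p^2(1+a-a_i).
\end{equation}
Subtracting gives $\phi_i\approx s^2z_i^\top\bar P_i(I-\bar P_i)z_i$. Since $0\preceq\bar P_i\preceq I$, we obtain
\begin{equation}\label{eq:range}
0\le w_i^\top(I-\bar P_i)w_i\approx s^2z_i^\top\bar P_i^2(I-\bar P_i)z_i\lessapprox\phi_i.
\end{equation}

We draw two conclusions. First, $\Phi(\zeta)\ge-1$, so $a(\zeta)\le3/\theta$ by \eqref{eq:exact}. Then $\|W(\zeta)\|_F^2\le1+3/\theta+R^2/2<R^2$. Hence $\zeta=T$ on $\cG$.

Second, $\Phi$ cannot drop abruptly. If only $y_i$ changes in a step, then $a-a_i$ is unchanged. By \eqref{eq:range}, $\delta a=-\delta\phi_i\lessapprox\phi_i\lessapprox\Phi$. By \eqref{eq:exact},
\begin{equation}\label{eq:overshoot}
\Phi(t+1)\gtrapprox q^2\,\Phi(t)\qquad\text{for all }t<T.
\end{equation}

\medskip\noindent(Step 3: each level is expensive.)
Let $\cB=\cG\cap\{\Phi(T)\le\psi_M\}$. We claim that on $\cB$, for every $0\le l<M$,
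\begin{equation}\label{eq:claim}
\sum_i\|D_i(t_{l+1})-D_i(t_l)\|_F^2\ge\frac n{32}.
\end{equation}
Fix $l$ and write $\psi=\psi_l$. In this step, unprimed quantities are taken at time $t_l$ and primed ones at time $t_{l+1}$.

On $\cB$ we have $\Phi\le\psi$ and $\Phi'\le\psi_{l+1}$. We also have $\Phi\gtrapprox q^2\psi$, by \eqref{eq:overshoot} if $l\ge1$ and trivially if $l=0$. So \eqref{eq:exact} gives
\[
a'-a=\frac{\Phi-\Phi'}{1-q^2}\gtrapprox199\,\psi.
\]
The numbers $\phi_i+\phi_i'$ are $\gtrapprox0$ and sum to at most $2\psi$. Hence at least $n/2$ workers satisfy $\phi_i+\phi_i'\le5\psi/n$. Fix such a worker $i$, and let $v=w_i'-w_i$. We show that $v$ is a new direction close to the range of $P_i$.

By the definition of $\phi_i$,
\[
(1+\gamma)(a_i'-a_i)=\gamma(a'-a)-(\phi_i'-\phi_i)\gtrapprox94.5\,\psi/n,
\]
so $a_i'-a_i\ge47\psi/n$. Subtracting the sums in \eqref{eq:rv1} at times $t_{l+1}$ and $t_l$ gives $W(t_l)(y_j'-y_j)\approx0$ for every $j$. The vector $v$ is a combination of these increments, so
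\begin{equation}\label{eq:fresh}
D_iv\approx0,\qquad\langle w_i,v\rangle\approx0.
\end{equation}
By \eqref{eq:fresh} and \eqref{eq:forms},
\[
\|v\|^2\approx\|w_i'\|^2-\|w_i\|^2\approx(1-s^2p^2)(a_i'-a_i)+s^2p^2(a'-a).
\]
Since $sp\le1$, the right side is a convex combination, and so $\|v\|^2\ge46\psi/n$.

By \eqref{eq:rv2} and \eqref{eq:range}, $w_i^\top(I-\bar P_i')w_i\approx w_i^\top(I-\bar P_i)w_i\lessapprox\phi_i$. Also $w_i'^\top(I-\bar P_i')w_i'\lessapprox\phi_i'$. As $I-\bar P_i'\succeq0$, it follows that
\[
v^\top(I-\bar P_i')v\lessapprox2(\phi_i+\phi_i')\le10\psi/n.
\]
On the other hand, \eqref{eq:fresh} gives $v^\top(I-\bar P_i)v\approx(1-p)\|v\|^2\ge\|v\|^2/2$. Subtracting,
\[
v^\top(D_i'-D_i)v\ge\frac12\|v\|^2-\frac{11\psi}{n}\ge\frac14\|v\|^2.
\]
Thus $\|D_i'-D_i\|_F\ge1/4$ for at least $n/2$ workers, which proves \eqref{eq:claim}.

The $t_l$ are stopping times. Orthogonality of increments and Lemma~\ref{lem:clean}(b) give
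\[
\frac{nM}{32}\,\PP(\cB)\le\EE\sum_{l<M}\sum_i\|D_i(t_{l+1})-D_i(t_l)\|_F^2\le c_1k.
\]
Hence $\PP(\cB)\le1/4$ and $\PP(\cG\setminus\cB)\ge1/2$.

\medskip\noindent(Step 4: a dual certificate.)
All processes are now taken at time $T$. Let $\bar F$ be $F$ with each $P_i$ replaced by $\bar P_i$. The output is $\cH_T$-measurable, so $\EE F(\hat u)=\EE\bar F(\hat u)$.

Define $\tilde x$ by $\rho b=s\sum_i\bar P_iz_i+\theta\tilde x$. On $\cG$ we have $\tilde x\approx x$, by \eqref{eq:exact} and \eqref{eq:orth}. Completing squares and using $\theta^2/\lambda=s$, we get for every $u$
\begin{align*}
\bar F(u)&=\sum_i\Big(\frac12u^\top\bar P_iu-s\,u^\top\bar P_iz_i\Big)+\frac\lambda2\|u\|^2-\theta\langle\tilde x,u\rangle\\
&\ge-\frac{s^2}2\sum_iz_i^\top\bar P_iz_i-\frac s2\|\tilde x\|^2
\ \approx\ -\frac s2\big(s+1+(1+q)a\big)
\ =\ -\frac{s\rho}{2\theta}+\frac{s}{2\theta}\,\Phi.
\end{align*}
The approximation uses \eqref{eq:orth} and \eqref{eq:forms}. The last equality uses $(1+q)a=(sq-\Phi)/\theta$ and $\rho=s+\theta$.

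We have $\Phi\gtrapprox0$ on $\cG$, and $\Phi>\psi_M$ on $\cG\setminus\cB$. Outside $\cG$ we use $\bar F\ge-\rho^2/(2\lambda)\ge-4/\theta^2$. Finally, Lemma~\ref{lem:value} gives $\EE F^\star\le-s\rho/(2\theta)+R^{-3}$ when $c_2$ is large enough. Altogether,
\[
\EE[F(\hat u)-F^\star]\ge\frac{s\psi_M}{4\theta}-\frac8{R\theta^2}-\frac3{R^3}\ge\frac{\psi_M}{8\theta}.
\]
The proposition now follows from \eqref{eq:psi}.
\end{proof}

\subsection{The two hard instances}
Throughout this subsection $d\ge(nL\Delta/\epsilon)^C$ for a sufficiently large $C$.

\medskip\noindent\textbf{Example 1.}
Let $c_3=\min\{10^{-7},e^{-c_2}\}$. We show that if $\kappa\ge1600^2n$ and $\epsilon\le c_3\mu\Delta$, then
\begin{equation}\label{eq:ex1}
\Bits=\Omega\big(d\sqrt{n\kappa}\,\ln(\mu\Delta/\epsilon)\big).
\end{equation}
We may assume that $n$ divides $d$. Otherwise we use $n\lfloor d/n\rfloor\ge d/2$ coordinates and put $\frac\mu2\|\cdot\|^2$ on the rest. Take $\theta=2\sqrt{n/\kappa}\le1/800$ and $\alpha=\sqrt{\theta^3\Delta/16}$, and let
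\[
f_i(x)=\frac\mu2\|x\|^2+\frac{sL}{8}\,x^\top P_ix-\frac{\mu\alpha\rho}{\lambda}\langle b,x\rangle.
\]
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, since $\mu+sL/4\le L$. From $sL/4=n\mu/\lambda$ we get
\begin{equation}\label{eq:scale}
f(\alpha u)=\frac{\mu\alpha^2}{\lambda}F(u)=\frac{s\theta\mu\Delta}{16}F(u).
\end{equation}
On the event $E=\{b^\top Gb\le2g_0\}$ we have $\|u^\star\|^2\le\rho^2\lambda^{-1}b^\top Gb\le16/\theta^3$, and so $\|x^\star\|^2\le\Delta$. Moreover, $\nabla f_i(0)=\nabla f(0)$ then has norm at most $L\sqrt\Delta$. Thus the instance lies in $\cF_{L,\mu}^\Delta$ on $E$. By Lemma~\ref{lem:value} and Chebyshev's inequality, $\PP(E^c)\le(n/\theta)^{\cO(1)}/d$.

Suppose that an $\epsilon$-accurate protocol has cost at most $kd$, where
\[
k=\frac{n}{2c_2\theta}\ln\frac{\mu\Delta}\epsilon=\frac{\sqrt{n\kappa}}{4c_2}\ln\frac{\mu\Delta}\epsilon\ge1.
\]
Write its output as $\alpha\hat u$. If $\|\hat u\|>2\rho/\lambda$, then $F(\hat u)>0=F(0)$, and we replace the output by $0$. After this change, $F(\hat u)-F^\star\le\frac12(n+\lambda)(3\rho/\lambda)^2$ always. Since $1/\theta\le\sqrt\kappa\le\sqrt{L\Delta/\epsilon}$, the event $E^c$ adds at most $\epsilon$ to the expected error in $f$. For the same reason, $d$ meets the condition of Proposition~\ref{prop:main}. Fixing the seed and using \eqref{eq:scale}, we obtain
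\[
2\epsilon\ge\frac{\mu\Delta}{500}\,e^{-c_2\theta k/n}=\frac{\sqrt{\mu\Delta\epsilon}}{500}.
\]
This contradicts $\epsilon\le10^{-7}\mu\Delta$ and proves \eqref{eq:ex1}.

\medskip\noindent\textbf{Example 2.}
We show that for every $\mu\in[0,L]$,
\begin{equation}\label{eq:ex2}
\Bits\ge\frac{nd}2\log_2\frac{L\Delta}{2\pi e\,\epsilon}.
\end{equation}
This is a standard rate-distortion argument for mean estimation; compare \cite{BGMNW,KA}. Let $v_1,\dots,v_n$ be independent and uniform on $[-h,h]^d$ with $h^2=n\Delta/d$, and let $f_i(x)=\frac L2\|x-v_i\|^2$. Assumption~\ref{as:grad} always holds, and $x^\star=\frac1n\sum_iv_i$. The coordinates of $x^\star$ are independent, with variance $\Delta/(3d)$ and fourth moment at most $3(\Delta/(3d))^2$. Chebyshev's inequality gives $\PP(\|x^\star\|^2>\Delta)\le1/(2d)$.

Take an $\epsilon$-accurate protocol of cost $B$ and project its output onto $[-h,h]^d$. The error is then at most $2nL\Delta$ on every input, so its mean is at most $\epsilon+nL\Delta/d\le2\epsilon$. Fix a seed for which this holds, and let $\Pi$ be the transcript. By the rectangle property,
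\[
\frac{4\epsilon}L\ge\EE\|x^\star-\EE[x^\star\mid\Pi]\|^2=\frac1{n^2}\sum_i\EE\|v_i-\EE[v_i\mid\Pi]\|^2.
\]
So the $nd$ input coordinates have average conditional variance at most $4n\epsilon/(Ld)$. Gaussians maximize entropy for a given variance. By subadditivity of entropy and Jensen's inequality,
\[
B\ge I(v_1,\dots,v_n;\Pi)\ge nd\log_2(2h)-\frac{nd}2\log_2\frac{8\pi e\,n\epsilon}{Ld},
\]
which is \eqref{eq:ex2}.

\medskip\noindent\textbf{Combining the examples.}
Let $\epsilon\le c_3L\Delta$. By \eqref{eq:ex2}, $\Bits=\Omega(nd\ln(L\Delta/\epsilon))$. Put $\mu'=\max\{\mu,\epsilon/(c_3\Delta)\}\le L$ and $\kappa'=L/\mu'$. Then
\[
\cF_{L,\mu'}^\Delta\subseteq\cF_{L,\mu}^\Delta,\qquad \epsilon\le c_3\mu'\Delta,\qquad \sqrt{\kappa'}\ln(\mu'\Delta/\epsilon)=\Theta(K_\epsilon).
\]
If $\kappa'\ge1600^2n$, then \eqref{eq:ex1} with $\mu'$ gives $\Bits=\Omega(d\sqrt nK_\epsilon)$. Otherwise $\sqrt nK_\epsilon=\cO(n\ln(L\Delta/\epsilon))$, and the same bound follows from \eqref{eq:ex2}. Averaging the two lower bounds proves Theorem~\ref{thm:lower}.\qed

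\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The notation here is that of Algorithm~\ref{alg} and is independent of Appendix~\ref{app:lower}.

\subsection{Number of rounds}
Let $\varphi=\frac1n\sum_i\varphi_i$ and $B(u,x)=\varphi(u)-\varphi(x)-\langle\nabla\varphi(x),u-x\rangle$. Each $\varphi_i$ is convex and $L$-smooth, so
\begin{equation}\label{eq:coco}
\frac1n\sum_i\|\nabla\varphi_i(u)-\nabla\varphi_i(x)\|^2\le2LB(u,x).
\end{equation}
For the state at the start of an epoch, define
\begin{gather*}
V=A(f(w)-f^\star)+\frac{1+\mu A}2\|z-x^\star\|^2,\qquad H=\frac1n\sum_i\|\nabla\varphi_i(w)-h_i\|^2,\\
\nu=\frac{a^2}{n\beta_0}=\frac1n\min\Big\{\frac{A^2}{1+\mu A},\frac{NA}{16L}\Big\},\qquad \Psi=V+8\nu H.
\end{gather*}
Primes denote values at the end of the epoch. We have $\nu\le A/(16L)$, and $\nu'\le4\nu$ because $A\le A'\le2A$.

\begin{lemma}\label{lem:epoch}
Under Assumptions~\ref{as:smooth} and~\ref{as:comp}, conditionally on the start of the epoch, $\EE\Psi'\le\Psi+3A\xi^2/L$.
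\end{lemma}
\begin{proof}
Let $S_t=a_1+\dots+a_t=at^2/m^2$. Then $r_t=a_t/S_t$ and $av_m=\sum_ta_tz_t$. Put
\[
\tilde A=\frac A2+a,\qquad y_t=\frac{\frac A2w+av_t}{\tilde A},\qquad \hat z_t=\frac{\frac A2w+az_t}{\tilde A},\qquad \bar B=\frac1a\sum_ta_tB(w,x_t).
\]
Then $S_ty_t=S_{t-1}y_{t-1}+a_t\hat z_t$ and $y_t-x_t=ar_t(z_t-z_{t-1})/\tilde A$. Let $\ell_t$ be the linearization of $\varphi$ at $x_t$. Smoothness and $\ell_t\le\varphi$ give
\[
S_t\varphi(y_t)\le S_{t-1}\varphi(y_{t-1})+a_t\ell_t(\hat z_t)+\frac{La^2a_t^2}{2\tilde A^2S_t}\|z_t-z_{t-1}\|^2.
\]
Sum over $t$ and multiply by $\tilde A/a$. Using $a_t^2/S_t\le4a/m^2$ and $16La^2\le m^2A\beta_0$, we get
\[
\tilde A\varphi(y_m)\le\frac A2\big(\varphi(w)-\bar B\big)+\sum_ta_t\ell_t(z_t)+\frac{\beta_0}4\sum_t\|z_t-z_{t-1}\|^2.
\]
Since $A'w'=\frac A2w+\tilde Ay_m=Aw+\sum_ta_tz_t$, convexity gives
\[
A'\varphi(w')\le\frac A2\big(\varphi(w)-B(w,w')\big)+\tilde A\varphi(y_m),\qquad A'\|w'\|^2\le A\|w\|^2+\sum_ta_t\|z_t\|^2.
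\]
Let $e_t=g_t-\nabla\varphi(x_t)$. Then $\ell_t(z_t)\le\varphi(x^\star)+\langle g_t-e_t,z_t-x^\star\rangle$. The point $z_t$ minimizes the quadratic $a_t(\langle g_t,u\rangle+\frac\mu2\|u\|^2)+\frac{\beta_{t-1}}2\|u-z_{t-1}\|^2$, so
\[
a_t\Big(\langle g_t,z_t-x^\star\rangle+\frac\mu2\|z_t\|^2-\frac\mu2\|x^\star\|^2\Big)
\le\frac{\beta_{t-1}}2\|z_{t-1}-x^\star\|^2-\frac{\beta_t}2\|z_t-x^\star\|^2-\frac{\beta_0}2\|z_t-z_{t-1}\|^2.
\]
By Young's inequality,
\[
-a_t\langle e_t,z_t-x^\star\rangle\le-a_t\langle e_t,z_{t-1}-x^\star\rangle+\frac{a_t^2}{\beta_0}\|e_t\|^2+\frac{\beta_0}4\|z_t-z_{t-1}\|^2,
\]
and the first term on the right has mean zero. Adding these bounds and using $\beta_m=1+\mu A'$ yields
\begin{equation}\label{eq:V}
\EE V'\le V-\frac A2\EE\big[\bar B+B(w,w')\big]+\sum_t\frac{a_t^2}{\beta_0}\EE\|e_t\|^2.
\end{equation}

By independence and \eqref{eq:coco}, $\EE\|e_t\|^2\le\frac1n\big(4\omega L\,\EE B(w,x_t)+2\omega H+\xi^2\big)$. Since $\omega a_t\le2a$, the last sum in \eqref{eq:V} is at most $\nu(8L\,\EE\bar B+4H+\xi^2)$.

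One shift update turns a residual $r=\nabla\varphi_i(w')-h_i$ into a residual of mean square at most $\frac\omega{1+\omega}\|r\|^2+\frac{\xi^2}{(1+\omega)^2}$. Also $(\frac\omega{1+\omega})^{3m}\le e^{-3}\le\frac1{16}$. With \eqref{eq:coco} this gives
\[
\EE H'\le\frac1{16}\big(2H+4L\,\EE B(w,w')\big)+\xi^2,
\]
and so $8\nu'\EE H'\le\nu\big(4H+8L\,\EE B(w,w')+32\xi^2\big)$. Add this to \eqref{eq:V} and use $8L\nu\le A/2$. We obtain $\EE\Psi'\le\Psi+33\nu\xi^2\le\Psi+3A\xi^2/L$.
\end{proof}

Initially $V\le\frac32\Delta$ and $\nu\le1/(nL^2)$, and $H\le nL^2\Delta$ by Assumption~\ref{as:grad}. So the initial value of $\Psi$ is at most $10\Delta$. The number $J$ of epochs is deterministic and does not depend on $\xi$. The final value of $A$ lies in $[20\Delta/\epsilon,40\Delta/\epsilon]$. By Lemma~\ref{lem:epoch},
\begin{equation}\label{eq:final}
\EE[f(\hat x)]-f^\star\le\frac\epsilon2+\frac{3J\xi^2}{L}.
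\end{equation}

At most $\log_2(40L\Delta/\epsilon)$ epochs have $a=A$. Every other epoch increases $\Gamma(A)=\int_0^A(t(1+\mu t))^{-1/2}\,dt$ by at least $a/(2\sqrt{A\beta_0})=\frac18\sqrt{N/L}$. We always have $\Gamma(A)\le2\sqrt A$, and $\Gamma(A)\le(2+\ln(\mu A))/\sqrt\mu$ when $\mu A\ge1$. Hence $\sqrt L\,\Gamma(40\Delta/\epsilon)=\cO(K_\epsilon)$, and
\begin{equation}\label{eq:J}
J=\cO\big(\ln(L\Delta/\epsilon)+K_\epsilon/\sqrt N\big).
\end{equation}
The algorithm uses $4mJ$ rounds, and $m/\sqrt N=\cO(1+\omega/\sqrt n)$. With $\xi=0$ this proves the first claim.

\subsection{Number of bits}\label{app:bits}
Take $\omega=2n-1$, so that $m=2n$ and $N=n$. Take $\xi^2=L\epsilon/(6J)$, so that the right side of \eqref{eq:final} equals $\epsilon$. We combine block sampling with the rounding of \cite{QSGD}.

Split the coordinates into $n$ blocks of size at most $d_0=\lceil d/n\rceil$. Given $v$, choose a block uniformly at random, and let $u$ be $n$ times the restriction of $v$ to it. Let $j\ge0$ be the least integer with $\varrho:=2^j\xi\ge\|u\|$. Round each coordinate of $u$, without bias, to one of the two adjacent multiples of $\varrho/\sqrt{d_0}$. The result is $C_i(v)$.

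We have $\EE u=v$ and $\EE\|u\|^2=n\|v\|^2$. The rounding has variance at most $\varrho^2/4\le\|u\|^2+\xi^2$. So Assumption~\ref{as:comp} holds with $\omega=2n-1$. The rounded integer vector has $\ell_1$ norm at most $2d_0$, and there are at most $2^{d_0}\binom{3d_0}{d_0}\le2^{4d_0}$ such vectors. A message consists of this vector, the block index and $j$.

It remains to bound $j$. Let $\Lambda$ be the running maximum of $nL\sqrt\Delta$, of all $\|h_i\|$, and of $L\|z_t\|$ over all iterates so far. Every point at which a gradient is taken is a convex combination of earlier iterates $z_t$. By Assumption~\ref{as:grad}, every compressed vector therefore has norm at most $3\Lambda$. Its compression has norm at most $2\varrho\le12n\Lambda+2\xi\le14n\Lambda$. Since $a_t\le20\Delta/\epsilon$, one round multiplies $\Lambda$ by at most $320nL\Delta/\epsilon$. The number of rounds is polynomial in $nL\Delta/\epsilon$. Hence $j$ is always bounded by a fixed polynomial in $nL\Delta/\epsilon$.

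Each message thus fits in $\cO(d/n+\ln(nL\Delta/\epsilon))=\cO(d/n)$ bits. There are $4mJ\cdot n=8n^2J$ messages, for a total of $\cO(ndJ)$ bits. By \eqref{eq:J} this is $\cO\big(d(n\ln(L\Delta/\epsilon)+\sqrt nK_\epsilon)\big)$.\qed

\end{document}
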